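# A Nonmonotone Accelerated Proximal Gradient Method with Stretched Exponential Asymptotic Rate for Coercive Problems Definable in Any O-minimal Structure

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a coercive function $F=f+g$ on $\mathbb R^n$, where $f$ has a Lipschitz gradient, $g$ is lower semicontinuous with a well-defined proximal mapping, and neither is assumed convex. Under a Kurdyka–Łojasiewicz exponent $\theta<1/2$, Liu and Wang obtained polynomial rates for a nonmonotone accelerated proximal gradient method with variable stepsize. We add to their method a multiscale search that costs one proximal gradient evaluation per iteration. If $f$ and $g$ are definable in an arbitrary o-minimal structure, the new method satisfies $F(x_k)-\min F=O(\exp(-k^{1/p}))$, where $p=8n^2+21n+6$. No exponent $\theta$ needs to exist, and no constant of the problem has to be known. With a nonmonotone acceptance rule for the search, the iterates converge to a global minimizer. If, in addition, $F$ has an exponent $\theta\in(0,1/2)$, they converge at the rate $O(\exp(-\theta k^{1/p}))$ for almost every shift of the search grid. The results are asymptotic, with constants that depend on the problem.

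**Keywords** Nonconvex, Nonsmooth, Accelerated proximal gradient method, O-minimal structure, Kurdyka–Łojasiewicz property, Convergence rate

**Mathematics Subject Classification** 90C26 · 65K10 · 03C64 · 90C60

## 1 Introduction

Many models in sparse recovery, imaging and statistical learning take the form

$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x)=f(x)+g(x).$$

Throughout, $\nabla f$ is $L_f$-Lipschitz, $g$ is proper and lower semicontinuous, and $F$ is coercive. We also assume that

$$\operatorname{prox}_{\lambda g}(u)=\arg\min_x\Big\{g(x)+\frac1{2\lambda}\|x-u\|^2\Big\}$$

is nonempty for all $u$ and all $\lambda>0$, as it is when $g$ is bounded below. We write $F^*=\min F$ and $Z=\arg\min F$, and $\partial F$ denotes the limiting subdifferential.

The proximal gradient method iterates the mapping

$$T_\lambda(y)=\operatorname{prox}_{\lambda g}(y-\lambda\nabla f(y)).$$

Accelerated methods apply it at an extrapolated point $x_k+\gamma_k(x_k-x_{k-1})$ [3,17]. Without convexity, their analysis usually rests on the Kurdyka–Łojasiewicz (KŁ) inequality. For a desingularizing function $\frac C\theta t^\theta$ with $\theta<1/2$, descent methods have the rates

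$$O\big(k^{-\frac1{1-2\theta}}\big)\ \text{ for the values},\qquad O\big(k^{-\frac\theta{1-2\theta}}\big)\ \text{ for the iterates}\tag{1}$$

[1,2,9]. Recent work extends this theory to nonmonotone methods and to gradients that are only locally Lipschitz [10,19,25]. The rates remain polynomial.

Faster rates are known under additional structure. For convex problems, restarting improves the exponent [21], and cutting plane methods converge linearly in fixed dimension [16]. Davis, Drusvyatskiy and Jiang [7] obtain a nearly linear local rate for smooth functions with fourth-order growth. The tree search of Munos [15] has a stretched exponential rate when the near-optimality dimension is zero. Univariate analytic functions can be maximized in time polynomial in the number of digits by using power series [11].

In the other direction, lower bounds under Łojasiewicz-type conditions are given in [14]. For general smooth functions, finding an $\varepsilon$-stationary point takes nearly $\varepsilon^{-2}$ queries in the worst case, even in dimension six [18].

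Our starting point is the method of Liu and Wang [13], which builds on that of Li and Lin [12] and needs neither a line search nor the constant $L_f$. Their Theorem 3.1 gives the first rate in (1). Their Theorem 3.2 gives the rate $O(k^{-(4\theta-1)/(2(1-2\theta))})$ for the iterates when $1/4<\theta<1/2$. For $\theta\ge1/2$ they prove linear or finite convergence.

In applications, the KŁ inequality is usually verified by observing that the data are definable in an o-minimal structure [4]. Semialgebraic, globally subanalytic and log-exp functions are all of this kind. We show that definability permits much more than (1). We add an occasional search step to the method of [13], with an acceptance tolerance $\sigma\ge0$, and put

$$p=8n^2+21n+6.$$

For definable $f$ and $g$ we prove the following.

- For every $\sigma\ge0$, we have $F(x_k)-F^*=O(\exp(-k^{1/p}))$, whether or not $F$ has a KŁ exponent. Thus a fixed problem is solved globally to accuracy $\varepsilon$ with $O(\log^p(1/\varepsilon))$ evaluations as $\varepsilon\to0$.
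- For $\sigma\ge15$, the iterates converge to a global minimizer. If $F$ has an exponent $\theta\in(0,1/2)$ on $Z$, their rate is $O(\exp(-\theta k^{1/p}))$ for almost every shift of the search grid.

For $\sigma=0$, the function value rates of [13] also remain valid, without definability. We do not improve the linear rates for $\theta\ge1/2$. To our knowledge, no earlier method has a stretched exponential rate on every definable problem (P). The result concerns asymptotic complexity: the constants are very large, and we do not propose the search as a practical solver.

Minimizing by nested one-dimensional searches is an old idea, but it meets two obstacles here. A partial minimum cannot be computed quickly, because a slice may contain a very narrow well. The local minimum that a search happens to find may also depend erratically on the other coordinates. We replace the partial minimum by a *reachable depth*, which counts only wells that are visible at every scale. This quantity is definable, stable under perturbation, and computable from few samples. These properties imply that a fixed minimizer stays reachable as the coordinates are eliminated. No series expansion is used, which is why the structure can be arbitrary.

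Section 2 presents the method and analyzes the search. Section 3 proves the rates for the function values and the iterates. Section 4 gives examples.

## 2 A Nonmonotone Accelerated Proximal Gradient Method with Variable Stepsize and Multiscale Search

Each iterate has the form $x_{k+1}\in T_{\lambda_{k+1}}(y_{k+1})$, with three possible choices of $y_{k+1}$.

**Case 1 (InertialStep).** The point $y_{k+1}$ is extrapolated from $x_k$ and $x_{k-1}$. The objective may rise by a fraction of its previous decrease.

**Case 2 (ZeroStep).** The extrapolation is skipped or rejected, and $y_{k+1}=x_k$.

**Case 3 (SearchStep).** At $k=m^p$, the method restarts from $x_k$ or from the point $z_m$ produced by Algorithm 4 below.

The first two cases and the stepsize rule are those of [13]. In [13] the test (2) is printed with $\nabla f(x_k)$. We use $\nabla f(y_k)$, which the descent estimate requires. The two tests agree for quadratic $f$.

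---

**Algorithm 1** Accelerated proximal gradient method with multiscale search

**Step 0.** Choose $x_0\in\operatorname{dom}g$, $\lambda_1>0$, $0<\mu_1<\mu_0<1$, $\delta\in(0,1)$, $c>0$, $\gamma_k\in[0,1)$, and positive summable sequences $Q_k$ and $E(k)$. Choose $\sigma\ge0$ and a shift $\xi\in\mathbb R^n$. Set $y_1=x_0$, $x_1\in T_{\lambda_1}(y_1)$ and $\Delta_1=F(x_0)-F(x_1)$.

**Step $k$.** Put $R_k=2|f(x_k)-f(y_k)-\langle\nabla f(y_k),x_k-y_k\rangle|$. If

$$R_k\le\frac{\mu_0}{\lambda_k}\|x_k-y_k\|^2,\tag{2}$$

set $\lambda_{k+1}=\lambda_k+\min\{1,\lambda_k\}E(k)$. Otherwise set $\lambda_{k+1}=\mu_1\|x_k-y_k\|^2/R_k$.

(a) Suppose that $k=m^p$ for an integer $m\ge25$. Set $y_{k+1}=z_m$ if $F(z_m)\le F(x_k)+\sigma e^{-m}$, and $y_{k+1}=x_k$ otherwise. Take $x_{k+1}\in T_{\lambda_{k+1}}(y_{k+1})$ and set $\Delta_{k+1}=0$.

(b) For any other $k$, if $\|x_k-x_{k-1}\|^2\le c\Delta_k$, compute $\hat y=x_k+\gamma_k(x_k-x_{k-1})$ and $\hat x\in T_{\lambda_{k+1}}(\hat y)$. Accept $(y_{k+1},x_{k+1})=(\hat y,\hat x)$ if

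$$F(\hat x)\le F(x_k)+\min\{Q_k,\delta\Delta_k\}.$$

If either test fails, take $y_{k+1}=x_k$ and $x_{k+1}\in T_{\lambda_{k+1}}(x_k)$. Set $\Delta_{k+1}=F(x_k)-F(x_{k+1})$.

---

We shall see that $z_m$ costs at most $m^{p-1}\le m^p-(m-1)^p$ proximal gradient evaluations, with the corresponding function values. We spread them over the iterations $(m-1)^p<k\le m^p$. An iteration then uses at most three evaluations, compared with two in [13].

The first two lemmas are variants of estimates in [13]. Put

$$H_k=F(x_k)+\tfrac{1+\delta}2\Delta_k^+,\qquad \rho_k=(\Delta_k^++\Delta_{k-1}^+)^{1/2},\qquad \beta=\tfrac{1-\delta}2 .$$

**Lemma 2.1** *There are constants with $0<\lambda_{\min}\le\lambda_k\le\lambda_{\max}$ for all $k$, and an index $\hat k\ge1$ such that (2) holds for all $k>\hat k$.*

*Proof.* See Appendix A.

**Lemma 2.2** *There are $\alpha,C_1,C_2>0$ such that, for $k>\hat k$ and all $z\in\mathbb R^n$,*

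$$F(x_k)+\alpha\|x_k-y_k\|^2\le F(z)+C_1\|z-y_k\|^2,\qquad \operatorname{dist}(0,\partial F(x_k))\le C_1\|x_k-y_k\|.\tag{3}$$

*If $x_k$ does not come from a SearchStep, then also*

$$H_{k-1}-H_k\ge\beta\rho_k^2,\qquad H_{k-1}\le F(x_k)+\rho_k^2,\qquad \|x_k-y_k\|+\|x_k-x_{k-1}\|\le C_2\rho_k.\tag{4}$$

*Proof.* See Appendix B.

We now construct the search. "Definable" always refers to one fixed o-minimal structure on the real field. We use the following facts. The first three are in [8], and the last follows from [22].

- **(D1)** Sets described by first-order formulas in definable sets are definable. A definable set has finitely many connected components, and their number is bounded in a definable family. In particular, for a definable family of bounded subsets of $\mathbb R$, the total length is a definable function of the parameter.
- **(D2)** A definable function of one variable is $C^1$ and monotone for large arguments. The boundary of a definable set has measure zero. A definable map on an open set is $C^1$ near almost every point.
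- **(D3)** Let $P:Y\to\mathbb R^d$ be continuous and definable. Then $\mathbb R^d$ has a finite definable partition such that, for each piece $W$, there are a definable set $Y_W$ and a definable homeomorphism $\Psi:W\times Y_W\to P^{-1}(W)$ with $P(\Psi(a,\zeta))=a$.
- **(D4)** Adding the exponential function to the structure preserves o-minimality.

By (D4), we may assume that $\exp$ and $\log$ are definable.

Let $D:\mathbb R\to[0,\infty]$ be a function whose superlevel sets are finite unions of intervals, with points counted as intervals. One should think of $D$ as the logarithm of the reciprocal optimality gap. For $\ell>0$, define the proportion

$$\pi(u,\ell,t)=\ell^{-1}\big|\{v\in[u,u+\ell]:D(v)\ge t\}\big|.$$

For $b>0$, the pair $(u,\ell)$ is called *$b$-rising* if there is a level $t$ with

$$\pi(u,\ell,t)\le\tfrac12-b,\qquad \pi(u,\ell/2,t+b)\ge\tfrac12+b.$$

It is called *$(b,d)$-deep* if $\pi(u,\ell/2,d)\ge\frac12+b$. Informally, a pair is rising when halving the interval raises the median of $D$ by a definite margin.

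Fix $\kappa\in(0,1/25]$. Let $\mathcal P(b,d)$ be the following statement:

> There are $u\in[0,2)$ and $\ell\in(0,\kappa]$ such that $(u,\ell)$ is $(b,d)$-deep and $(u,\ell')$ is $b$-rising for every $\ell'\in(\ell,\kappa]$.

This statement remains true when $b$ or $d$ decreases. The *reachable depth* of $D$ is

$$\mathcal R_\kappa D=\sup\{d\ge0:\mathcal P(b(d),d)\},\qquad b(d)=\kappa\Big(2-\frac1{1+d}\Big).\tag{5}$$

The statement $\mathcal P(b(0),0)$ holds with $\ell=\kappa$. Since $b(\cdot)$ increases, $\mathcal P(b(d),d)$ holds whenever $0\le d<\mathcal R_\kappa D$. The strict increase of $b(\cdot)$ will absorb the sampling errors of the next procedure.

---

**Algorithm 2** Estimate of the reachable depth

**Input.** Integers $m\ge25$, $1\le K\le m$ and $a\ge0$, a number $\kappa\in[1/m,1/25]$, and a function $\tilde D:\mathbb R\to\mathbb R$.

Put $\varepsilon=m^{-a}/2$, $M=m^{a+5}$, $d_j=j\varepsilon$ and $\ell_i=\kappa2^{-i/M}$. Let $w_i$ be the largest integer power of $2$ not exceeding $\ell_i/M$. In this algorithm, "rising" and "deep" refer to the sampled proportion

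$$\tilde\pi(u,\ell,t)=M^{-1}\#\{r\in\{0,\dots,M-1\}:\tilde D(u+r\ell/M)\ge t\}.$$

**Test $j$**, for $1\le j<K/\varepsilon$. Start with $U_0=[0,2)\cap w_0\mathbb Z$. For $i=0,1,\dots$:

1. If $U_i$ is empty, the test fails.
2. If $(u,\ell_i)$ is $(b(d_j),d_j)$-deep for some $u\in U_i$, the test succeeds.
3. Otherwise retain those $u\in U_i$ for which $(u,\ell_i)$ is $b(d_j)$-rising. Let $U_{i+1}$ be the union of the sets $[u,u+w_i)\cap w_{i+1}\mathbb Z$ over the retained $u$.

**Output.** The largest $d_j$ whose test succeeds, or $0$ if there is none.

---

We write $s\wedge t=\min\{s,t\}$.

**Lemma 2.3** *Suppose that every set $\{D\ge t\}$ is a union of at most $B$ intervals, where $1\le B\le m-3$, and that $|\tilde D-D\wedge K|\le m^{-a-4}$ everywhere. Then Algorithm 2 evaluates $\tilde D$ at most $m^{4a+23}$ times, and its output $\hat d$ satisfies*

$$|\hat d-(\mathcal R_\kappa D)\wedge K|\le m^{-a}.$$

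*If $\hat d>0$, one of the evaluated values of $\tilde D$ is at least $\hat d$.*

*Proof.* The last assertion follows from the definition of a deep pair. Put $\eta=m^{-a-4}$, and let $\pi_K$ be the proportion associated with $D\wedge K$. It equals $\pi$ at levels $t\le K$ and vanishes at higher levels.

**Step 1. Sampling errors.** If $|u-u'|\le\ell/M$ and $|\ell-\ell'|\le\ell/M$, then for $s\in\{1,\frac12\}$ and all $t$,

$$\pi_K(u',s\ell',t+\eta)-\eta\le\tilde\pi(u,s\ell,t)\le\pi_K(u',s\ell',t-\eta)+\eta.\tag{6}$$

Indeed, $\{\tilde D\ge t\}$ lies between $\{D\wedge K\ge t+\eta\}$ and $\{D\wedge K\ge t-\eta\}$. For a union of $B$ intervals, the sampled and exact proportions differ by at most $B/M$. Replacing $[u,u+s\ell]$ by $[u',u'+s\ell']$ changes an exact proportion by at most

$$\frac{|u-u'|+s|\ell-\ell'|}{s\ell}\le\frac3M.$$

Since $(B+3)/M\le\eta$, this proves (6).

Fix a test $j$, and write $d=d_j$ and $b=b(d_j)$. On $[0,K]$, the derivative of $b(\cdot)$ is at least $1/(m(1+m)^2)$. Since $4(1+m)^2\le m^3$, we have

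$$\kappa\le b(d_{j-1})\le b-2\eta,\qquad b+2\eta\le b(d_{j+1}),\qquad d_{j-1}\le d-\eta,\qquad d+\eta\le d_{j+1}\le K.\tag{7}$$

**Step 2. Success of test $j$ implies $\mathcal P(b(d_{j-1}),d_{j-1})$.** Let $u\in U_i$ and $\ell'\in(\ell_{r+1},\ell_r]$ with $r<i$. The point $u_r$ obtained by rounding $u$ down to $w_r\mathbb Z$ was retained at stage $r$, with some level $t$. Moreover, $|u-u_r|\le\ell_r/M$ and $|\ell'-\ell_r|\le\ell_r/M$. With $t'=t+\eta$, (6) gives

$$\pi_K(u,\ell',t')\le\tfrac12-b+\eta,\qquad \pi_K(u,\ell'/2,t'+b-2\eta)\ge\tfrac12+b-\eta.$$

The first inequality forces $t'>0$. The second forces $t'+b-2\eta\le K$, so $\pi_K$ may be replaced by $\pi$ in both. Hence

$$(u,\ell')\text{ is }(b-2\eta)\text{-rising with a level }t'\in(0,K-\kappa].\tag{8}$$

This holds for all $u\in U_i$ and $\ell'\in(\ell_i,\kappa]$. By the same argument, it holds for $\ell'=\ell_i$ if $u$ is retained at stage $i$.

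If the test succeeds at $u\in U_i$, then (6) shows that $(u,\ell_i)$ is $(b-\eta,d-\eta)$-deep. Together with (7) and (8), this proves the claim.

**Step 3. The statement $\mathcal P(b(d_{j+1}),d_{j+1})$ implies success of test $j$.** By (7), some pair $(u,\ell)$ satisfies the requirements of $\mathcal P(b+2\eta,d+\eta)$. Let $u_i$ be $u$ rounded down to $w_i\mathbb Z$, and let $i_*$ be the first index with $\ell_{i_*}\le\ell$. We show by induction that $u_i\in U_i$ for $i\le i_*$, unless the test has already succeeded. This is clear for $i=0$.

Let $i<i_*$. Then $(u,\ell_i)$ is $(b+2\eta)$-rising with some level $t$. If $t+b+2\eta\ge d+\eta$, then (6) gives $\tilde\pi(u_i,\ell_i/2,d)\ge\frac12+b$, and the test succeeds. Otherwise $t+b+2\eta<K$, and (6) gives

$$\tilde\pi(u_i,\ell_i,t+\eta)\le\tfrac12-b,\qquad \tilde\pi(u_i,\ell_i/2,t+\eta+b)\ge\tfrac12+b.$$

So if the test continues, $u_i$ is retained and $u_{i+1}\in U_{i+1}$.

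Finally, $|\ell-\ell_{i_*}|\le\ell_{i_*}/M$, because $2^{1/M}\le1+1/M$. Since $(u,\ell)$ is $(b+2\eta,d+\eta)$-deep, (6) shows that the test succeeds at stage $i_*$ at the latest.

**Step 4. Accuracy.** Put $R=(\mathcal R_\kappa D)\wedge K$. Step 2 gives $\hat d\le R+\varepsilon$. If $R>2\varepsilon$, choose $j\ge1$ with $d_{j+1}<R\le d_{j+2}$. Step 3 gives $\hat d\ge d_j\ge R-2\varepsilon$. This lower bound is trivial when $R\le2\varepsilon$. Hence $|\hat d-R|\le2\varepsilon=m^{-a}$.

**Step 5. Cost.** Let $u\in U_i$. For integers $0\le r<i/M$, let $t_r$ be the level given by (8) at the scale $\kappa2^{-r}$. For consecutive such integers,

$$\pi(u,\kappa2^{-r-1},t_r+\kappa)>\tfrac12>\pi(u,\kappa2^{-r-1},t_{r+1}),$$

so $t_{r+1}>t_r+\kappa$. All these levels lie in $(0,K-\kappa]$. Therefore $i\le MK/\kappa$, and a test has at most $2MK/\kappa$ nonempty stages.

Suppose that $u$ is retained at stage $i$. By (8), the interval $[u,u+\ell_i]$ contains a point where $D<t'$ and a point where $D\ge t'+\kappa$. It therefore contains a boundary point of $\{D\ge r\kappa\}$ for some integer $1\le r\le K/\kappa$. There are at most $2BK/\kappa$ such boundary points. Each lies in at most $2M+1$ of the intervals $[u,u+\ell_i]$ with $u\in w_i\mathbb Z$. A retained point has at most two successors, so

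$$|U_{i+1}|\le12BKM/\kappa.$$

Also $|U_0|\le4M/\kappa$. Each point costs $2M$ evaluations per stage, so one test costs at most

$$48BK^2M^3/\kappa^2\le48m^{3a+20}.$$

There are fewer than $2m^{a+1}$ tests, and $96\le m^2$. ∎

We now nest Algorithm 2. Given $A:\mathbb R^n\to\mathbb R$ and parameters $m,K,\kappa_1,\dots,\kappa_n$, put $\tilde D_n=A$. For $j=n,\dots,1$ and $q\in\mathbb R^{j-1}$, let $\tilde D_{j-1}(q)$ be the output of Algorithm 2 on $\tilde D_j(q,\cdot)$, with $a=4(j-1)$ and $\kappa=\kappa_j$. The *nested procedure* computes the number $\tilde D_0$ by recursive calls. We also put

$$\chi_K(r)=-\log\min\{1,\max\{r,e^{-K}\}\}.$$

This function is $e^K$-Lipschitz on $\mathbb R$.

**Lemma 2.4** *Let $h:\mathbb R^n\to[0,\infty)$ be definable and Lipschitz, with a zero $u^*\in[0,1]^n$. There are $\kappa_1,\dots,\kappa_n\in\{\frac1{25},\frac1{26},\dots\}$ and $m_0$ with the following property. If $m\ge m_0$, $2\le K\le m$ and*

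$$|A-\chi_K\circ h|\le m^{-4n},\tag{9}$$

*then the nested procedure evaluates $A$ at most $m^{8n^2+15n}$ times, and $h\le e^{2-K}$ at one of the evaluated points.*

*Proof.* Put $D_n=\max\{0,-\log h\}$, with the value $\infty$ at the zeros of $h$. Then $D_n\wedge K=\chi_K\circ h$. Once $\kappa_j$ has been chosen, put

$$D_{j-1}(q)=\mathcal R_{\kappa_j}[D_j(q,\cdot)],\qquad q\in\mathbb R^{j-1}.$$

By (D1), these functions are definable, and the superlevel sets of $D_j(q,\cdot)$ have a bounded number of components. The functions do not depend on $m$ or $K$. For large $m$, repeated use of Lemma 2.3 therefore gives

$$|\tilde D_j(q)-D_j(q)\wedge K|\le m^{-4j},\qquad q\in\mathbb R^j.\tag{10}$$

Estimate (10) involves only $\kappa_{j+1},\dots,\kappa_n$. It needs (9) only on the fiber $\{q\}\times\mathbb R^{n-j}$, and $\tilde D_j(q)$ depends on $q$ only through the function $A(q,\cdot)$.

Write $q_j=(u_1^*,\dots,u_j^*)$. We choose $\kappa_n,\dots,\kappa_1$, in this order, so that

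$$D_j(q_j)=\infty,\qquad j=n,\dots,0.\tag{11}$$

This holds for $j=n$. Assume it for some $j\ge1$.

**Step 1. The function $D_j$ grows at least logarithmically near $q_j$.** Take $K=m$ large, and let $q=(q_{j-1},u_j^*+v)$ with $|v|\le e^{-2m}$. If $\Lambda$ is a Lipschitz constant of $h$, then

$$|\chi_m(h(q,\cdot))-\chi_m(h(q_j,\cdot))|\le\Lambda e^{-m}\le m^{-4n}.$$

So the single function $\chi_m(h(q_j,\cdot))$ is an admissible input on both fibers. By (10), the resulting output is within $1$ of both $D_j(q_j)\wedge m=m$ and $D_j(q)\wedge m$. Hence $D_j(q)\ge m-2$. Taking $m=\lfloor s/2\rfloor$, we obtain

$$\phi(s):=D_j(q_{j-1},u_j^*+e^{-s})\ge\frac s2-3\quad\text{for all large }s.\tag{12}$$

**Step 2. The growth is visible at every small scale.** The function $\phi$ is definable. It is therefore either infinite for all large $s$, or finite and $C^1$ for all large $s$. In the second case $\phi'$ is eventually monotone by (D2), and (12) forces its limit to lie in $[\frac12,\infty]$. So there is $s_0$ such that, on $[s_0,\infty)$, either $\phi=\infty$ or $\phi'\ge\frac13$.

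Choose $\kappa_j\le\min\{\frac1{25},e^{-s_0}\}$ to be the reciprocal of an integer. We verify $\mathcal P(2\kappa_j,d)$ for $D=D_j(q_{j-1},\cdot)$ and every $d$, with $u=u_j^*$. If $\phi=\infty$ on $[s_0,\infty)$, take $\ell=\kappa_j$.

Otherwise $D$ is strictly decreasing on $(u,u+\kappa_j]$. For $\ell'\le\kappa_j$, put $t=D(u+0.4\ell')$. Then $\pi(u,\ell',t)=0.4$. On $(u,u+0.3\ell']$ we have

$$D\ge t+\tfrac13\log\tfrac43>t+2\kappa_j,$$

so $\pi(u,\ell'/2,t+2\kappa_j)\ge0.6$. Thus $(u,\ell')$ is $2\kappa_j$-rising for every $\ell'\le\kappa_j$. By (12), the pair $(u,\ell)$ is $(2\kappa_j,d)$-deep for small $\ell$.

Since $b(d)<2\kappa_j$, both cases give $D_{j-1}(q_{j-1})=\infty$. This proves (11).

**Step 3. Conclusion.** By (10) and (11), $\tilde D_0\ge K-1>0$. Applying the last assertion of Lemma 2.3 at each level, we find an evaluated point $u$ with $A(u)\ge K-1$. Then $D_n(u)\ge K-1-m^{-4n}>0$, so $h(u)\le e^{2-K}$. The number of evaluations is at most

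$$\prod_{j=1}^n m^{16(j-1)+23}=m^{8n^2+15n}.\qquad∎$$

We apply Lemma 2.4 to the forward–backward envelope (see [23]),

$$G_\tau(y)=\min_z\Big\{f(y)+\langle\nabla f(y),z-y\rangle+\frac1{2\tau}\|z-y\|^2+g(z)\Big\}.$$

It is definable when $f$ and $g$ are. It is also locally Lipschitz. Indeed,

$$G_\tau(y)=f(y)-\tfrac\tau2\|\nabla f(y)\|^2+g^\tau(y-\tau\nabla f(y)),$$

where the Moreau envelope $g^\tau$ is a quadratic minus a finite convex function.

A *query* at $(y,\tau)$ computes one point $z\in T_\tau(y)$. It returns $G_\tau(y)$ and the *score* $F(z)+\|z-y\|^2$. Every score is at least $F^*$. If $\tau\le1/(L_f+2)$, the descent lemma gives

$$F^*\le F(z)+\|z-y\|^2\le G_\tau(y)\le F(y).\tag{13}$$

A *box* is a product of closed intervals of length at most $1$, some of which may be points. We denote the lower corner of a box $X$ by $o_X$, and the projection onto $X$ by $P_X$. Since $L_f$, the numbers $\kappa_j$ and $F^*$ are unknown, the search tries a growing list of candidates for each.

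---

**Algorithm 3** Search on a box $X$ in round $m$

Query $(o_X,\tau)$ for $\tau=1,\frac12,\dots,\frac1m$. Then, for $K=2,\dots,m$:

1. Let $S_K$ be the least score obtained so far in this call.
2. For all $\tau\in\{1,\frac12,\dots,\frac1m\}$, all $\kappa_1,\dots,\kappa_n\in\{\frac1{25},\dots,\frac1m\}$, and all
$$v=S_K-i\,e^{-K}m^{-4n},\qquad i=0,\dots,m^{4n+1},$$
run the nested procedure on
$$A(u)=\chi_K\big(G_\tau(P_X(o_X+u))-v\big).$$
Stop each run after at most $m^{8n^2+15n}$ queries.

**Output.** The least score $S_m(X)$ obtained, and a pair $(y,z)$ attaining it.

---

**Theorem 2.1** *Algorithm 3 makes at most $m^{8n^2+20n+4}$ queries. If $f$ and $g$ are definable and $X$ is a fixed box that meets $Z$, then*

$$S_m(X)\le F^*+e^{2-m}\quad\text{for all large }m.$$

*Proof.* There are $m$ initial queries and $m-1$ stages. Each stage has at most $m^{n+1}$ choices of $(\tau,\kappa_1,\dots,\kappa_n)$ and at most $2m^{4n+1}$ choices of $v$. This gives the bound on the queries.

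Fix a reciprocal integer $\tau\le1/(L_f+2)$, and put $h(u)=G_\tau(P_X(o_X+u))-F^*$. By (13), this function satisfies the hypotheses of Lemma 2.4. For large $m$, the algorithm tries this $\tau$ together with the numbers $\kappa_j$ supplied by that lemma.

We claim that $0\le S_K-F^*\le me^{-K}$ at every stage. For $K=2$ this holds when $m$ is large, because $S_2\le G_\tau(o_X)$. Suppose that it holds at stage $K$. Then one of the values $v$ satisfies $|v-F^*|\le e^{-K}m^{-4n}$, and the corresponding $A$ satisfies (9). By Lemma 2.4 and (13), the stage produces a score of at most $F^*+e^{2-K}$. Since $e^3<m$, the claim passes to stage $K+1$. The last stage gives the stated estimate. ∎

When $Z$ is not a single point, different rounds could approach different minimizers. The following selection rule prevents this. A *face of order $i$* is a closed face, of any dimension from $0$ to $n$, of a cube of the grid $\xi+2^{-i}\mathbb Z^n$. Fix an enumeration of the cubes of order $0$. Within any face, list the faces of the next order by increasing dimension, breaking ties in a fixed way.

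---

**Algorithm 4** The search point $z_m$

1. Run Algorithm 3 on the first $m$ cubes of order $0$, and let $\bar S_m$ be the least output. Call a box $X$ *successful* if $S_m(X)\le\bar S_m+e^{2-m}$. Let $X_0$ be the first successful cube.
2. For $i=1,\dots,m$, run Algorithm 3 on the faces of order $i$ contained in $X_{i-1}$, and let $X_i$ be the first successful one. If there is none, leave the loop.

**Output.** The pair $(\bar y_m,z_m)$ returned for the last selected box.

---

A face contains at most $5^n$ faces of the next order. So Algorithm 4 examines at most $m(1+5^n)\le m^{n+1}$ boxes and makes at most $m^{p-1}$ queries, as announced.

**Theorem 2.2** *Let $f$ and $g$ be definable. For every $\xi$ and all large $m$,*

$$F(z_m)+\|z_m-\bar y_m\|^2\le F^*+15e^{-m}.\tag{14}$$

*Both $\bar y_m$ and $z_m$ converge to a point $x^*\in Z$. Moreover, there are $I\subset\{1,\dots,n\}$ and $a\in\xi_I+\mathbb Q^I$ such that the affine space $V=\{x:x_I=a\}$ contains $\bar y_m$ for all large $m$, and $x^*$ is an isolated point of $Z\cap V$.*

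*Proof.* By Theorem 2.1, $F^*\le\bar S_m\le F^*+e^{2-m}$ for large $m$. Since $2e^2<15$, this gives (14).

A fixed box that meets $Z$ is successful in all late rounds, again by Theorem 2.1. If a fixed box $X$ misses $Z$, then compactness, coercivity and lower semicontinuity give

$$S_m(X)\ge\min\{F(z)+\|z-y\|^2:y\in X,\ z\in\mathbb R^n\}>F^*.$$

Such a box is unsuccessful in all late rounds.

By induction on $i$, the box $X_i$ is therefore the same in all late rounds. It equals the first box $X_i^*$ in its list that meets $Z$. The boxes $X_i^*$ are nested and shrink to a point $x^*\in Z$. For each $i$, we have $\bar y_m\in X_i^*$ for large $m$. Hence $\bar y_m\to x^*$, and (14) gives $z_m\to x^*$.

The dimension of $X_i^*$ is constant from some index $i_0$ on. Let $V$ be the affine hull of $X_{i_0}^*$. It has the stated form and contains $\bar y_m$ for large $m$. If $V$ is a point, the proof is complete.

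Otherwise let $i\ge i_0$. Since faces of lower dimension come first in the list, $Z$ misses every face of order $i+1$ in $X_i^*$ of dimension less than $\dim V$. In particular, $x^*$ lies in the relative interior of $X_{i_0}^*$. Also, each connected subset of $Z\cap X_i^*$ lies in the relative interior of a single face of order $i+1$. So the component of $x^*$ in $Z\cap X_{i_0}^*$ lies in every $X_i^*$, and it equals $\{x^*\}$. There are finitely many components by (D1), so $x^*$ is isolated in $Z\cap V$. ∎

## 3 Convergence Rates of the Function Values and the Iterates

We recall the KŁ property, with the convention for the exponent used in [13].

**Definition 3.1** The function $F$ has *KŁ exponent* $\theta\in(0,1]$ at $\bar x$ if there are $C,\eta_0>0$ and a neighborhood of $\bar x$ on which

$$\varphi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial F(x))\ge1,\qquad \varphi(t)=\tfrac C\theta t^\theta,\tag{15}$$

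whenever $0<F(x)-F(\bar x)<\eta_0$.

An exponent $\theta$ implies every smaller positive exponent. A finite covering gives the usual uniform version.

**Lemma 3.1** [6] *Let $F$ be constant on a compact set $\Omega$ and have KŁ exponent $\theta$ at each point of $\Omega$. Then (15) holds on a neighborhood of $\Omega$ with one choice of $C$ and $\eta_0$.*

The next error bound is well known; see, for example, [5]. We include a short proof.

**Lemma 3.2** *If $F$ has KŁ exponent $\theta$ at each point of $Z$, then there is $C_3$ such that*

$$\operatorname{dist}(z,Z)\le C_3(F(z)-F^*)^\theta$$

*whenever $F(z)-F^*$ is sufficiently small.*

*Proof.* By Lemma 3.1, coercivity and lower semicontinuity, there is $\eta_0>0$ such that (15) holds at every $x$ with $0<F(x)-F^*<\eta_0$. Let $F(z)-F^*<\eta_0$, and let $w$ minimize

$$\varphi(F(x)-F^*)+\tfrac12\|x-z\|.$$

Then $F(w)\le F(z)$ and $\|w-z\|\le2\varphi(F(z)-F^*)$.

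Suppose that $F(w)>F^*$, and put $s=\varphi'(F(w)-F^*)$. By concavity of $\varphi$, the point $w$ also minimizes $sF(x)+\frac12\|x-z\|$. The sum rule [20, Exercise 10.10] gives $s\operatorname{dist}(0,\partial F(w))\le\frac12$, contrary to (15). Hence $w\in Z$. ∎

In a general o-minimal structure, the space $V$ of Theorem 2.2 could touch $Z$ to infinite order. The shift $\xi$ serves only to exclude this.

**Lemma 3.3** *Let $f$ and $g$ be definable. For almost every $\xi$, there is $C_4$ such that the point $x^*$ and the space $V$ of Theorem 2.2 satisfy*

$$\|y-x^*\|\le C_4\operatorname{dist}(y,Z)\quad\text{for all }y\in V\text{ near }x^*.$$

*Proof.* If $I$ is empty, then $x^*$ is isolated in $Z$ and the claim is clear. For each nonempty $I$, apply (D3) to the projection $x\mapsto x_I$ on $Z$. Over a piece $W$, the isolated points of the fiber above $a$ are the points $\Psi(a,\zeta)$, where $\zeta$ runs through the finitely many isolated points of $Y_W$.

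By (D2), there is a null set $N_I$ such that every $a\notin N_I$ is interior to its piece and all these maps $\Psi(\cdot,\zeta)$ are $C^1$ near $a$. For almost every $\xi$, the countable set $\xi_I+\mathbb Q^I$ misses $N_I$ for every nonempty $I$.

For such $\xi$, write $x^*=\Psi(a,\zeta)$. Since $\zeta$ is isolated and $\Psi$ is a homeomorphism, every $w\in Z$ near $x^*$ equals $\Psi(w_I,\zeta)$. Hence $\|w-x^*\|\le C\|w_I-a\|$ for some $C$. Given $y\in V$ near $x^*$, let $w$ be a nearest point of $Z$. Then $w$ is near $x^*$ and $\|w_I-a\|\le\|w-y\|$. So $\|y-x^*\|\le(1+C)\|y-w\|$. ∎

We can now prove the main results.

**Theorem 3.1** *(Convergence rate of objective function values) Let $\{x_k\}$ be generated by Algorithm 1, with any shift $\xi$.*

*(1) If $f$ and $g$ are definable, then for every $\sigma\ge0$ and all large $k$,*

$$0\le F(x_k)-F^*\le41\exp\big(-k^{1/p}\big).$$

*(2) Let $\sigma=0$, and let $F$ have KŁ exponent $\theta$ at each critical point. Definability is not assumed. Then $F(x_k)$ converges to a critical value $\bar F$. The convergence is finite if $\theta=1$, R-linear if $\theta\in[\frac12,1)$, and of order $O(k^{-1/(1-2\theta)})$ if $\theta\in(0,\frac12)$.*

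*Proof.* (1) Let $m$ be large and put $j=m^p+1$. Whether or not $z_m$ is accepted, $F(y_j)\le F(z_m)$. Since $\Delta_j=0$, inequality (3) with $z=y_j$ and (14) give

$$H_j+\alpha\|x_j-y_j\|^2\le F(z_m)\le F^*+15e^{-m}.\tag{16}$$

By (4), $H_k$ does not increase until the next SearchStep. Hence

$$F(x_k)\le H_k\le F^*+15e^{-m},\qquad m^p<k\le(m+1)^p.$$

In this range $m\ge k^{1/p}-1$, and $15e<41$.

(2) If $x_k$ comes from a SearchStep, then $F(y_k)\le F(x_{k-1})$ because $\sigma=0$. For $k>\hat k$, (3) then gives $H_{k-1}-H_k\ge\alpha\|x_k-y_k\|^2$. Together with (4), this shows that $H_k$ eventually decreases to a limit $\bar F$ and that $x_k-y_k\to0$.

Put $r_k=H_k-\bar F$. The difference $H_k-F(x_k)$ vanishes at SearchSteps and lies in $[0,\rho_k^2]$ otherwise. Thus

$$|F(x_k)-\bar F|\le(1+\beta^{-1})r_{k-1}.\tag{17}$$

The iterates are bounded by coercivity. If $\bar x$ is an accumulation point, then (3) with $z=\bar x$ and lower semicontinuity give $F(\bar x)=\bar F$. The second part of (3) gives $0\in\partial F(\bar x)$. So Lemma 3.1 applies to the set of accumulation points.

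If $\theta=1$, then (15) forces $F(x_k)\le\bar F$ for large $k$. Since $H_k\le\max\{F(x_{k-1}),F(x_k)\}$, we get $r_k=0$ eventually, and (17) gives finite convergence.

In the other cases we may assume $\theta\le\frac12$. For large $k$ not coming from a SearchStep, (3), (4) and (15) give

$$r_{k-1}\le(F(x_k)-\bar F)^++\rho_k^2=O\big(\rho_k^{1/(1-\theta)}\big).$$

Hence $r_{k-1}-r_k\ge c_0r_{k-1}^{2-2\theta}$ for some $c_0>0$. For $\theta=\frac12$ this is a contraction. For $\theta<\frac12$ and $r_k>0$, convexity of $t^{2\theta-1}$ gives

$$r_k^{2\theta-1}-r_{k-1}^{2\theta-1}\ge c_0(1-2\theta).$$

At most $k^{1/p}$ of the first $k$ steps are SearchSteps, and the late ones do not increase $r_k$. The stated rates follow from (17). ∎

**Theorem 3.2** *(Convergence rate of iterates) Let $f$ and $g$ be definable, and let $\{x_k\}$ be generated by Algorithm 1.*

*(1) If $F$ has KŁ exponent $\theta$ at each point of $Z$, then for every $\sigma\ge0$ and every $\xi$,*

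$$\operatorname{dist}(x_k,Z)=O\big(\exp(-\theta k^{1/p})\big).$$

*(2) If $\sigma\ge15$, then for every $\xi$ the sequence converges to a global minimizer $x^*$. No KŁ exponent is needed.*

*(3) If $\sigma\ge15$ and $F$ has KŁ exponent $\theta\in(0,\frac12)$ at each point of $Z$, then for almost every $\xi$ the sequence has finite length and*

$$\|x_k-x^*\|=O\big(\exp(-\theta k^{1/p})\big).$$

*Proof.* (1) Combine Theorem 3.1(1) with Lemma 3.2.

(2) By (14), the point $z_m$ is accepted for all large $m$. Put $j=m^p+1$ and $J=(m+1)^p$. From (4) and (16),

$$\|x_j-z_m\|^2\le\frac{15}\alpha e^{-m},\qquad \sum_{k=j+1}^{J}\|x_k-x_{k-1}\|^2\le\frac{15C_2^2}\beta e^{-m}.$$

The Cauchy–Schwarz inequality gives

$$\max_{j\le k\le J}\|x_k-z_m\|=O\big(m^{p/2}e^{-m/2}\big).\tag{18}$$

Since $z_m\to x^*$ by Theorem 2.2, we have $x_k\to x^*$.

(3) By (14) and Lemma 3.2,

$$\|z_m-\bar y_m\|=O(e^{-m/2}),\qquad \operatorname{dist}(z_m,Z)=O(e^{-\theta m}).$$

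Lemma 3.3, applied to $\bar y_m$, gives $\|z_m-x^*\|=O(e^{-\theta m})$. Since $\theta<\frac12$, the bound (18) is also $O(e^{-\theta m})$. The rate follows from $m\ge k^{1/p}-1$. It is summable in $k$, so the sequence has finite length. ∎

**Remark 1** The exponent $1/p$ depends only on $n$. The index from which the estimates hold depends on the problem, through the numbers $\kappa_j$ and the component bounds in Lemma 2.4, and our proof does not quantify it. We have not tried to optimize $p$.

**Remark 2** The two choices of $\sigma$ give different guarantees. With $\sigma=0$, the function values keep every rate of [13, Theorem 3.1], and they gain the stretched exponential rate on definable problems. With $\sigma\ge15$, the permitted increase keeps the iterates near one minimizer, but we do not claim a linear rate when $\theta\ge1/2$.

## 4 Examples

The search acts too late to be observed numerically, so we compare the guarantees on three types of problems instead. All the data below are definable in the real exponential field, which is o-minimal [24].

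### 4.1 "Convex + Convex"

Let $n=1$, $g=0$ and $r>2$. Let $f(x)=|x|^r$ on $[-1,1]$, extended affinely to a $C^1$ function. The KŁ exponent at the minimizer is $\theta=1/r$.

Run the method without SearchSteps, with $\gamma_k=0$ and a small $x_0>0$. Then $x_{k+1}=x_k-\lambda_{k+1}rx_k^{r-1}$. By Lemma 2.1, the differences $x_{k+1}^{2-r}-x_k^{2-r}$ lie between two positive constants. So $F(x_k)$ has exact order $k^{-1/(1-2\theta)}$, and the polynomial bound of [13] is attained on a definable problem.

With SearchSteps, Theorems 3.1 and 3.2 apply for every $r>2$. This includes $r\ge4$, which lies outside the range of [13, Theorem 3.2].

### 4.2 "Convex + Nonconvex"

Consider the penalized least squares problem

$$\min_x\ \tfrac12\|Ax-b\|^2+\mu\sum_{i=1}^n|x_i|^r,\qquad \mu>0,\quad 0<r<1.$$

For irrational $r$, the penalty is not subanalytic. Theorem 3.1(1) and Theorem 3.2(2) apply for every $A$ and $b$, with no rank or nondegeneracy condition.

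### 4.3 "Nonconvex + Nonconvex"

Let $n=2$ and $f(x)=e^{-1/x_1^2}$, with $f(x)=0$ when $x_1=0$. Let $g$ be the indicator function of the curve

$$\{(t,t\log|t|):|t|\le\tfrac12\},\qquad 0\log0=0.$$

The origin is the unique minimizer. At the point with parameter $t$, the distance to the origin is at least $|t|$, while the optimality gap is $e^{-1/t^2}$. By Lemma 3.2, $F$ has no KŁ exponent at the origin, so the rate theorems of [13] do not apply. Theorem 3.1(1) still gives $F(x_k)=O(\exp(-k^{1/p}))$.

## A Proof of Lemma 2.1

We have $R_k\le L_f\|x_k-y_k\|^2$, where we may take $L_f>0$. If (2) fails, then

$$\frac{\mu_1}{L_f}\le\lambda_{k+1}<\frac{\mu_1}{\mu_0}\lambda_k.$$

If (2) holds, then $\lambda_k\le\lambda_{k+1}\le(1+E(k))\lambda_k$. Let $N_k$ be the number of failures before index $k$. It follows that

$$\min\Big\{\lambda_1,\frac{\mu_1}{L_f}\Big\}\le\lambda_k\le\lambda_1\Big(\frac{\mu_1}{\mu_0}\Big)^{N_k}\exp\Big(\sum_iE(i)\Big).$$

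This bounds the stepsizes. Since $\mu_1<\mu_0$, it also bounds $N_k$. ∎

## B Proof of Lemma 2.2

By the definition of $x_k$, for every $z$,

$$g(x_k)+\langle\nabla f(y_k),x_k-y_k\rangle+\frac{\|x_k-y_k\|^2}{2\lambda_k}\le g(z)+\langle\nabla f(y_k),z-y_k\rangle+\frac{\|z-y_k\|^2}{2\lambda_k}.$$

Add $f(y_k)$ to both sides. Use (2) on the left and the Lipschitz continuity of $\nabla f$ on the right. This gives the first part of (3), with

$$\alpha=\frac{1-\mu_0}{2\lambda_{\max}},\qquad C_1=L_f+\frac1{\lambda_{\min}}.$$

The second part follows from the optimality condition

$$\nabla f(x_k)-\nabla f(y_k)-\lambda_k^{-1}(x_k-y_k)\in\partial F(x_k).$$

Suppose that $x_k$ does not come from a SearchStep. Then $\Delta_k=F(x_{k-1})-F(x_k)$, and

$$\Delta_k\ge-\delta\Delta_{k-1}^+,\qquad \|y_k-x_{k-1}\|^2\le c\Delta_{k-1}^+.\tag{19}$$

For an InertialStep, these inequalities follow from the two tests in Algorithm 1(b). For a ZeroStep, $y_k=x_{k-1}$, and (3) gives $\Delta_k\ge0$.

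Write $\Delta_k=\Delta_k^+-\Delta_k^-$. Then

$$H_{k-1}-H_k=\beta\Delta_k^+-\Delta_k^-+\tfrac{1+\delta}2\Delta_{k-1}^+\ge\beta\rho_k^2,$$

and

$$H_{k-1}-F(x_k)=\Delta_k+\tfrac{1+\delta}2\Delta_{k-1}^+\le\rho_k^2.$$

Finally, (3) with $z=x_{k-1}$ and (19) give

$$\alpha\|x_k-y_k\|^2\le\Delta_k^++C_1c\,\Delta_{k-1}^+.$$

Since $\|x_k-x_{k-1}\|\le\|x_k-y_k\|+\sqrt c\,\rho_k$, the last inequality in (4) follows. ∎
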